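# A short proof of the "hot start" theorem for nondegenerate QP problems

Claude

*Autonomous unpublished manuscript*

The Modified Barrier Function (MBF) method alternates an unconstrained minimization with a Lagrange multiplier update. For convex Quadratic Programming (QP) under the second-order optimality conditions, and for a sufficiently small fixed barrier parameter, Melman and Polyak found an explicit neighborhood of the solution in which Newton's method converges quadratically after every update. We give a short, self-contained proof of this "hot start" theorem. The neighborhood is the same, and the constant of quadratic convergence is smaller by a factor $2\sqrt n$, where $n$ is the number of variables. The proof rests on one identity: a Newton iterate is the *exact* minimizer of an MBF with slightly smaller multipliers. The linear convergence of the multipliers is proved along the way. From a "hot start", accuracy $\varepsilon$ costs $\mathcal O(\ln\varepsilon^{-1}\ln\ln\varepsilon^{-1})$ Newton steps. If the condition number $C$ is known, then under the size conventions of Melman and Polyak a "hot start" is reached from the classical central path in $\mathcal O(\sqrt m\ln C)$ steps, where $m$ is the number of constraints.

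Keywords: Modified Barrier Function, weighted center, Newton's method, condition number, "hot start", complexity.

## 1. Introduction

A classical barrier method must drive its parameter to zero, and its Newton area shrinks as it does so. The MBF method of Polyak [7] keeps the parameter fixed and moves the Lagrange multipliers instead. Near a nondegenerate solution, the primal iterate then stays in the Newton area from one update to the next. This "hot start" phenomenon was established in Melman's thesis [4] and, for QP, by Melman and Polyak [5, theorems 5.2 and 5.3].

The theory of self-concordance [6] does not apply directly, because the multipliers of the passive constraints, which weight the logarithms, tend to zero. The proof in [5] therefore separates large from small multipliers, estimates Taylor remainders, and tracks several auxiliary quantities along the Newton steps. It takes fourteen lemmas and quotes the linear convergence of the multipliers from [7]. We know of no later proof. Related results concern other algorithms: Polyak and Griva [8] treat a primal-dual method, and Laude [2] treats proximal methods whose step sizes are chosen to preserve quadratic convergence.

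We will use two facts. First, the minimizer of a weighted barrier solves a linear system up to a bilinear term, and the inverse of this system is bounded by the condition number. Second, a Newton step lands exactly on the minimizer for the weights $w_i(1-t_i^2)$, where $t_i$ is the relative change of the $i$th slack. The second fact gives quadratic convergence with no remainder estimate and no lower bound on the weights. It also turns an inexact minimization into an exact one, to which the first fact applies.

These ingredients have a history. The identity $(1-t)(1+t)=1-t^2$ underlies the analysis of the classical barrier by Roos and Vial [9], and appears for complementarity problems in [3, section 3.1]. Labelling iterates by their weights is the target-following viewpoint of Jansen, Roos, Terlaky and Vial [1]. The linear system is Polyak's [7]. The Hessian bounds and the first estimate in section 4.2 follow [5], since the constants of the theorem are built from them. Our contribution is to combine these into a proof of the whole theorem. The only outside result we use is Brouwer's fixed point theorem.

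Section 2 states the problem, and section 3 locates the minimizers of weighted barriers. Section 4 proves the "hot start" theorem, and section 5 counts the Newton steps.

## 2. Statement of the problem and the weighted barrier

Let $Q\in\mathbb R^{(n,n)}$ be symmetric positive semidefinite, and let $r_i(x)=a_i^Tx-b_i$ with $\|a_i\|=1$. Unmarked norms are Euclidean, and $e=(1,\dots,1)$. The problem is

$$\min\{f_0(x)=\tfrac12x^TQx-a^Tx \mid r_i(x)\ge0,\ i=1,\dots,m\}.$$

Let $A$ have columns $a_i$, and let $x^*$ and $u^*\ge0$ be a solution and its multipliers:

$$Qx^*-a=Au^*,\qquad u_i^*r_i(x^*)=0. \tag{1}$$

The active set is $I=\{1,\dots,r\}$ and the passive set is $J=\{r+1,\dots,m\}$, with $1\le r<n<m$. We split $A=(A_r,A_{m-r})$ accordingly and put

$$U_r^*=[\operatorname{diag}(u_i^*)]_{i\in I},\qquad \theta^*=\min_{i\in I}u_i^*,\qquad \sigma=\min_{i\in J}r_i(x^*)>0.$$

As in [5], the second-order optimality conditions are assumed throughout:

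$$\operatorname{rank}A_r=r,\qquad \theta^*>0,\qquad h^TQh>0\ \text{ whenever } h\ne0,\ A_r^Th=0. \tag{2}$$

The error of a primal-dual pair is

$$d(x,u)=\max\{\|x-x^*\|_\infty,\|u-u^*\|_\infty\}.$$

Given a shift $\mu\ge0$, write $s_i(x)=r_i(x)+\mu$. A *weight* is a vector $w\in\mathbb R^m_+$ with $w_i>0$ for $i\in I$. On the set where all $s_i(x)>0$, define

$$\psi_w(x)=f_0(x)-\sum_{i=1}^m w_i\ln s_i(x).$$

By (2), its Hessian $Q+\sum_i w_ia_ia_i^T/s_i(x)^2$ is positive definite. Hence $\psi_w$ has at most one minimizer, which we call the *center* for $w$. The center $x$ and its *multipliers* $y$ are characterized by $s_i(x)>0$ and

$$Qx-a=Ay,\qquad y_is_i(x)=w_i\quad(i=1,\dots,m). \tag{3}$$

The choice $\mu=0$, $w=\nu e$ gives the classical barrier. For $\mu>0$, the MBF is

$$\phi(x,u)=\mu^{-1}\psi_{\mu u}(x)=\frac{f_0(x)}{\mu}-\sum_{i=1}^m u_i\ln s_i(x).$$

We denote its gradient and Hessian in $x$ by $g$ and $H$, its Newton direction by $p=-H^{-1}g$, and put $\|p\|_H=(p^THp)^{1/2}$. The Newton MBF method takes Newton steps on $\phi(\cdot,u)$ up to some point $\bar x$, and then replaces $u$ by

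$$\bar u_i=\mu u_i/s_i(\bar x). \tag{4}$$

## 3. The condition number and the basic estimate

Following [5, 7], let

$$\Phi_\mu=\begin{pmatrix}Q&-A_r\\-U_r^*A_r^T&-\mu I_r\end{pmatrix},\qquad 
R_\mu=\begin{pmatrix}0&-A_{m-r}[\operatorname{diag}(s_i(x^*)^{-1})]_{i\in J}\\-I_r&0\end{pmatrix}.$$

The matrix $\Phi_\mu$ is nonsingular for every $\mu\ge0$. Indeed, $\Phi_\mu(h,v)=0$ gives $0\le h^TQh=-\mu\sum_{i\in I}v_i^2/u_i^*$. Thus $h^TQh=0$ and $\mu v=0$, so $A_r^Th=0$, and (2) yields $h=0$ and then $v=0$.

**DEFINITION 3.1** (see [5])

Fix $\mu_0>0$ and a bound $c_0$ on $\|\Phi_\mu^{-1}R_\mu\|_\infty$ for $0<\mu\le\mu_0$. The condition number is $C=\max\{\sigma^{-1},c_0\}$.

By continuity, such a bound exists and also holds at $\mu=0$. Now let $0\le\mu\le\mu_0$ and $z\in\mathbb R^m$, and consider the linear system

$$Qh=Av,\qquad u_i^*a_i^Th+s_i(x^*)v_i=z_i\quad(i=1,\dots,m). \tag{5}$$

It says that $v_i=z_i/s_i(x^*)$ for $i\in J$ and that $\Phi_\mu(h,v_I)=R_\mu(z_I,-z_J)$. It therefore has a unique solution $(h,v)=Kz$, and

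$$\|Kz\|_\infty\le C\|z\|_\infty. \tag{6}$$

Taking $\mu=0$ and the $i$th unit vector for $z$, with $i\in I$, gives $1=u_i^*a_i^Th\le u_i^*C\sqrt n$. Hence

$$\theta^*\ge\frac1{C\sqrt n},\qquad \sigma\ge\frac1C. \tag{7}$$

**THEOREM 3.1**

Let $0\le\mu\le\mu_0$, and let $w$ be a weight with $\eta=\|w-\mu u^*\|_\infty\le1/(6C^2\sqrt n)$. Then the center $x$ for $w$ exists, and together with its multipliers $y$ it satisfies

$$d(x,y)\le\tfrac43C\eta.$$

*Proof*

Write $x=x^*+h$ and $y=u^*+v$. By (1), the equations (3) are the equations (5) with

$$z_i=z_i(h,v)=w_i-\mu u_i^*-v_i\,a_i^Th.$$

Put $\omega=\frac43C\eta$, so that $\omega\le1/(4C\sqrt n)$. On the cube $\|(h,v)\|_\infty\le\omega$, (6) gives

$$\|Kz(h,v)\|_\infty\le C\eta+C\sqrt n\,\omega^2\le\tfrac34\omega+\tfrac14\omega.$$

By Brouwer's theorem, the continuous map $(h,v)\mapsto Kz(h,v)$ has a fixed point in the cube, and this point solves (3).

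It remains to check that the slacks are positive, which follows from (7). For $i\in J$ we have $s_i(x)\ge\sigma-\sqrt n\,\omega>0$. For $i\in I$ we have $y_i\ge\theta^*-\omega>0$, so $s_i(x)=w_i/y_i>0$. □

With $\mu>0$ and $w=\mu u$, the theorem says that an exact MBF step contracts the error by the factor $\frac43C\mu$ on the cut cone $\|u-u^*\|_\infty\le\mu^{-1}/(6C^2\sqrt n)$.

## 4. The Newton MBF method

### 4.1. THE NEWTON STEP AS A CHANGE OF WEIGHTS

Let $\mu\ge0$, let $w$ be a weight, and let all $s_i(x)>0$. For the Newton direction $p$ of $\psi_w$ at $x$, put

$$t_i=\frac{a_i^Tp}{s_i(x)},\qquad N(x,w)^2=p^T\nabla^2\psi_w(x)\,p=p^TQp+\sum_{i=1}^m w_it_i^2.$$

**LEMMA 4.1**

(1) If $x$ is the center for the weight with entries $w_i(1-\zeta_i)$, then $N(x,w)^2\le\sum_iw_i\zeta_i^2$.

(2) If $\|t\|_\infty<1$, then $x+p$ is the center for the weight with entries $w_i(1-t_i^2)$, and

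$$N(x+p,w)\le\|t\|_\infty N(x,w).$$

*Proof*

(1) By (3), $\nabla\psi_w(x)=-\sum_iw_i\zeta_ia_i/s_i(x)$. The Cauchy–Schwarz inequality gives

$$N(x,w)^2=-p^T\nabla\psi_w(x)=\sum_iw_i\zeta_it_i\le\Big(\sum_iw_i\zeta_i^2\Big)^{1/2}N(x,w).$$

(2) We have $s_i(x+p)=(1+t_i)s_i(x)>0$, and the Newton equation reads

$$Q(x+p)-a=\sum_i\frac{w_i(1-t_i)}{s_i(x)}\,a_i=\sum_i\frac{w_i(1-t_i^2)}{s_i(x+p)}\,a_i.$$

This is (3) for the new weight. Part (1) at the point $x+p$ now gives

$$N(x+p,w)^2\le\sum_iw_it_i^4\le\|t\|_\infty^2N(x,w)^2.\qquad\square$$

For $w=\mu u$, the direction $p$ is also the Newton direction of the MBF, and $N(x,w)=\sqrt\mu\,\|p\|_H$.

### 4.2. THE "HOT START" NEIGHBORHOOD AND THE MAIN RESULT

We now fix the barrier parameter so that

$$0<\mu\le\mu_0,\qquad C\mu\le\frac1{2\sqrt n}, \tag{8}$$

and put $\gamma=\frac43C\mu\le\frac23$. Condition (8) is implied by the choices of $\mu$ in [5]. Let $\lambda^*>0$ and $\Lambda^*$ be the extreme eigenvalues of

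$$H^*=H(x^*,u^*)=Q/\mu+A_rU_r^*A_r^T/\mu^2.$$

The following constants are those of [5, definitions 5.5, 5.6 and 5.8], with $\lambda^*$ expressed through $\tilde\lambda$.

**DEFINITION 4.1**

$$\tilde\lambda=\tfrac29\lambda^*,\qquad\tilde\Lambda=6\Lambda^*+\frac{\mu(m-r)}{2\sqrt n(\sigma+\mu/2)^2},$$

$$\beta^*=\min\left\{\frac12,\ \frac1{10}\left(\sqrt{\frac2{\theta^*}}+\frac{(m-r)\mu}{2\sqrt n\,\tilde\lambda^{3/2}(\sigma+\mu/2)^3}\right)^{-1},\ \frac{\mu\sqrt{\tilde\lambda}}{12\sqrt n}\right\},$$

$$\rho=\frac1{2\sqrt n}\min\left\{\mu,\frac{\sqrt{\tilde\lambda}}{\tilde\Lambda}\beta^*\right\},\qquad T=\{(x,u)\mid u\ge0,\ d(x,u)<\rho\}.$$

Apart from $\beta^*\le\frac12$, the proof needs only two consequences of the formulas for $\beta^*$ and $\rho$. The second uses $\tilde\lambda\le\tilde\Lambda$:

$$\frac{\beta^*}{\sqrt{\tilde\lambda}}\le\frac\mu{12\sqrt n},\qquad\rho=\frac{\sqrt{\tilde\lambda}\,\beta^*}{2\sqrt n\,\tilde\Lambda}\le\frac\mu{24n}. \tag{9}$$

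**THEOREM 4.1**

Assume (2) and (8), and let $(x,u)\in T$. Starting at $x_0=x$, take full Newton steps $x_{j+1}=x_j+p_j$ on $\phi(\cdot,u)$, and put $\delta_j=\|p_j\|_{H(x_j,u)}$.

(1) All $x_j$ lie in the domain of $\phi(\cdot,u)$ and converge to its minimizer $\hat x$. Moreover,

$$\delta_0\le\beta^*\frac{d(x,u)}\rho\le\beta^*,\qquad\delta_{j+1}\le\frac{\delta_j^2}{6\sqrt n\,\beta^*}\le\frac{\delta_j}6. \tag{10}$$

In particular, $\delta_j\le3\cdot6^{-2^j}$ and $\|x_j-\hat x\|\le\mu\,6^{-2^j}$.

(2) If $\delta_j^2\le\rho/9$, then $\bar x=x_{j+1}$ and the update $\bar u$ given by (4) satisfy

$$d(\bar x,\bar u)\le\gamma\|u-u^*\|_\infty+3\delta_j^2<\rho. \tag{11}$$

Thus $(\bar x,\bar u)\in T$, and the theorem applies again after every such update.

*Proof*

By (7) and (8), $\theta^*\ge2\mu$. Let $B$ be the Euclidean ball of radius $\mu/2$ about $x^*$. Since $\|a_i\|=1$, on $B$ we have

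$$\begin{aligned}
&\tfrac12\mu\le s_i\le\tfrac32\mu, &&\tfrac12u_i^*\le u_i\le\tfrac32u_i^* &&(i\in I),\\
&s_i\ge\sigma+\tfrac12\mu, &&0\le u_i\le\mu/(2\sqrt n) &&(i\in J).
\end{aligned}\tag{12}$$

Comparing $H=Q/\mu+\sum_iu_ia_ia_i^T/s_i^2$ with $H^*$ term by term shows that its eigenvalues lie in $[\tilde\lambda,\tilde\Lambda]$ throughout $B$.

Note also that $\mu^2/2\le1/(6C^2\sqrt n)$. Theorem 3.1 therefore applies to every weight $\mu u'$ with $\|u'-u^*\|_\infty\le\mu/2$, and gives an error of at most $\gamma\|u'-u^*\|_\infty$.

(1) Taking $u'=u$, we find that $\hat x$ exists and that both $x$ and $\hat x$ lie within distance $\sqrt n\,d(x,u)\le\mu/24$ of $x^*$. Since $g(\hat x)=0$,

$$\delta_0\le\frac{\|g(x)\|}{\sqrt{\tilde\lambda}}\le\frac{\tilde\Lambda\|x-\hat x\|}{\sqrt{\tilde\lambda}}\le\frac{2\sqrt n\,\tilde\Lambda}{\sqrt{\tilde\lambda}}\,d(x,u)=\beta^*\frac{d(x,u)}\rho.$$

Suppose that $x_l\in B$ and $\delta_l\le6^{-l}\beta^*$ for all $l\le j$. By (9) and (12),

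$$\|p_j\|\le\frac{\delta_j}{\sqrt{\tilde\lambda}}\le\frac{\mu\,\delta_j}{12\sqrt n\,\beta^*},\qquad\|t\|_\infty\le\frac{2\|p_j\|}\mu\le\frac{\delta_j}{6\sqrt n\,\beta^*}\le\frac16.$$

Lemma 4.1(2) gives $\delta_{j+1}\le\|t\|_\infty\delta_j$, which is the second half of (10). Furthermore,

$$\|x_{j+1}-x^*\|\le\frac\mu{24}+\frac\mu{12}\sum_{l\ge0}6^{-l}<\frac\mu2,$$

so the induction continues.

The steps are summable and $\|g(x_j)\|\le\tilde\Lambda^{1/2}\delta_j\to0$, so $x_j\to\hat x$. Iterating (10) gives $\delta_j\le6\beta^*6^{-2^j}$, and summing the remaining steps gives $\|x_j-\hat x\|\le\mu\delta_j/(10\beta^*)$. The last two bounds in (1) follow.

(2) By lemma 4.1(2), $\bar x$ is the exact center for $\mu u'$, where $u_i'=u_i(1-t_i^2)$. Here

$$0\le u_i-u_i'=u_it_i^2\le\delta_j^2,$$

so $\|u'-u^*\|_\infty\le2\rho\le\mu/2$. The multipliers $y_i=\mu u_i'/s_i(\bar x)$ of this center therefore satisfy

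$$d(\bar x,y)\le\gamma\big(\|u-u^*\|_\infty+\delta_j^2\big).$$

Since $s_i(\bar x)\ge\mu/2$, we also have $\|\bar u-y\|_\infty\le2\delta_j^2$. Adding the two bounds gives the first inequality in (11). The second holds because $\gamma\le\frac23$ and $3\delta_j^2\le\rho/3$. □

This contains theorems 5.2 and 5.3 of [5]. They assert that $\|p\|_H\le\beta^*$ at the start of every inner iteration, and that $\delta_{j+1}\le\delta_j^2/(3\beta^*)$. There, the inner minimizations are *assumed* accurate enough for the error to contract with ratio $1/(2\sqrt n)$. Under that assumption the pairs stay in $T$, whatever the stopping rule, and part (1) gives both theorems. Part (2) supplies a stopping rule for which contraction, up to the inner tolerance, is proved.

The algorithm in [5] takes a full step when $\|p\|_H$ is below a threshold $\beta(x)$. Under (12), and with $\lambda_H$ the least eigenvalue of $H$, that threshold is

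$$\beta(x)=\min\left\{\frac12,\ \frac1{10}\left(\frac1{\sqrt{\min_Iu_i}}+\frac{(m-r)\max_Ju_i}{\lambda_H^{3/2}\min_Js_i^3}\right)^{-1},\ \frac{\sqrt{\lambda_H}\,\min_is_i}{6\sqrt n}\right\}.$$

Substituting (12) and $\lambda_H\ge\tilde\lambda$ gives $\beta(x)\ge\beta^*$. That algorithm therefore takes exactly the full steps analyzed above.

## 5. Complexity estimation

Any interior point method may be used to reach $T$, as [5] points out. We use the classical central path, because lemma 4.1 covers it as well; the argument is that of [9]. A *warm start* is a strictly feasible point $x$ with $N(x,e)\le\frac12$ for the shift $0$.

**THEOREM 5.1**

Assume (2), (8) and $\mu\le1$. With absolute implied constants, the following hold.

(1) From a warm start, $N_1=\mathcal O(\sqrt m\ln(2+C/\rho))$ Newton steps produce a pair in $T$.

(2) Let $0<\varepsilon\le\rho$. From any pair in $T$, a pair with $d\le\varepsilon$ is obtained after $\lceil\ln(2\rho/\varepsilon)/\ln\gamma^{-1}\rceil$ multiplier updates, each requiring $\mathcal O(\ln\ln\varepsilon^{-1})$ Newton steps.

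*Proof*

(1) In this part, centers and Newton steps are taken with shift $0$. We maintain the property

$$x\text{ is the center for }\nu(e-\zeta),\qquad\|\zeta\|\le\tfrac14.$$

By lemma 4.1(2), one Newton step from a warm start establishes it with $\nu=1$.

Let $\alpha=1/(5\sqrt m)$ and $\nu'=\nu/(1+\alpha)$. Then $\nu(e-\zeta)=\nu'(e-\zeta')$, where

$$\|\zeta'\|=\|(1+\alpha)\zeta-\alpha e\|\le\tfrac65\cdot\tfrac14+\tfrac15=\tfrac12.$$

By lemma 4.1(1), the Newton step for the weight $\nu'e$ has $\|t\|\le\frac12$. By lemma 4.1(2), it restores the property with $\nu'$ in place of $\nu$ and $\zeta_i=t_i^2$.

After $\mathcal O(\sqrt m\ln(2+C/\rho))$ steps we have $\nu\le\rho/(2C)$. The weight $w=\nu(e-\zeta)$ then satisfies $\|w\|_\infty\le5\rho/(8C)$, which is below $1/(6C^2\sqrt n)$ by (8) and (9). Theorem 3.1 with shift $0$ gives $d(x,y)\le\frac56\rho$ for $y_i=w_i/r_i(x)$. Hence $(x,y)\in T$.

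(2) End each inner iteration with the first step for which $\delta_j^2\le\varepsilon/18$. By theorem 4.1(1), this takes $\mathcal O(\ln\ln\varepsilon^{-1})$ steps. By (11), all pairs stay in $T$, and their errors satisfy $d_{k+1}\le\gamma d_k+\varepsilon/6$. Since $\gamma\le\frac23$, we obtain $d_k\le\gamma^k\rho+\varepsilon/2$. □

To express these counts through $C$, take $\mu=1/(2C\sqrt n)$ as in [5], and suppose that this is at most $\min\{1,\mu_0\}$. Let $\kappa\ge1$ be such that the eigenvalues of $G=Q+A_rU_r^*A_r^T$ lie in $[\kappa^{-1},\kappa]$. We have $G/\mu\preceq H^*\preceq G/\mu^2$ and $\theta^*,\sigma\ge2\mu$. Definition 4.1 therefore gives

$$\tilde\lambda\ge\frac2{9\kappa\mu},\qquad\tilde\Lambda\le\frac{6\kappa+m\mu}{\mu^2},\qquad\frac1{\beta^*}=\mathcal O\!\left(\frac{\kappa^{3/2}m}{\sqrt{n\mu}}\right),$$

and so

$$\rho^{-1}=\mathcal O\big(\kappa^2(\kappa+m\mu)\,C^2mn\big).$$

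In the other direction, (9) gives $\rho\le1/(48Cn^{3/2})$. Also $\ln\gamma^{-1}\ge\frac12\ln n$. The total number of Newton steps is thus

$$\mathcal O\big(\sqrt m\ln(\kappa Cm)\big)+\mathcal O\!\left(\frac{\ln\varepsilon^{-1}-\ln C}{\ln n}\,\ln\ln\varepsilon^{-1}\right). \tag{13}$$

The size conventions of [5] are the following:

- The eigenvalue bounds have orders $\mu^{-1}$ and $\mu^{-2}$; that is, $\kappa$ is treated as a constant.
- $C>mn\|u^*\|$. By (7), this implies $C^2>m$.
- $\varepsilon=2^{-L}$ with $L=\mathcal O(m^3)$.

Under them, (13) becomes

$$\mathcal O(\sqrt m\ln C)+\mathcal O\big((L-\ln C)(\ln n)^{-1}\ln m\big),$$

which is estimate (40) of [5]. As there, this count presupposes that suitable parameter values are known in advance.

## 6. Concluding remarks

It is stated in [5], without proof, that one Newton step per update is eventually enough. This follows from theorem 4.1. If $(x,u)\in T$ and $d=d(x,u)\le\gamma\rho^2/3$, then (10) gives

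$$\delta_0^2\le\frac{d^2}{4\rho^2}\le\frac{\gamma d}{12}\le\frac\rho9.$$

By (11), a single step followed by an update reduces the error to at most $\frac54\gamma d\le\frac56d$, and the argument repeats.

We have not revisited two side topics of [5], neither of which is needed above: the upper bound on $C$ in terms of the problem parameters, and the search for $\mu$ along the shifted barrier trajectory when $C$ is unknown.

## References

[1] B. Jansen, C. Roos, T. Terlaky and J.-Ph. Vial, Primal-dual target-following algorithms for linear programming, Annals of Operations Research 62(1996)197–231.

[2] E. Laude, All roads lead to Rome: Path-following augmented Lagrangian methods via Bregman proximal regularization, arXiv:2602.15710 (2026).

[3] H. Ma, L.A. Végh and A. Vladu, Newton steps are faster for linear complementarity problems, arXiv:2611.07815 (2026).

[4] A. Melman, Complexity analysis for the Newton modified barrier function method, Ph.D. Thesis, California Institute of Technology (1992).

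[5] A. Melman and R. Polyak, The Newton modified barrier method for QP problems, Annals of Operations Research 62(1996)465–519.

[6] Yu. Nesterov and A. Nemirovskii, *Interior-Point Polynomial Algorithms in Convex Programming* (SIAM, Philadelphia, 1994).

[7] R. Polyak, Modified barrier functions (theory and methods), Mathematical Programming 54(1992)177–222.

[8] R. Polyak and I. Griva, Primal-dual nonlinear rescaling method for convex optimization, Journal of Optimization Theory and Applications 122(2004)111–156.

[9] C. Roos and J.-Ph. Vial, A polynomial method of approximate centers for linear programming, Mathematical Programming 54(1992)295–305.
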